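# The Price of Correct Terminals in All-to-All Flow Matching: A Lower Bound for Every Minibatch Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

All-to-all flow matching (A2A-FM) learns transports between all pairs of conditional distributions by matching two minibatches under a penalty on their conditions. With continuous conditions, the penalty weight trades the accuracy of the end laws of the training paths against closeness to pairwise optimal transport. We show that no way of matching the batches avoids this trade-off. Suppose that the batches are i.i.d. of size $N$, the conditions are uniform on $[0,1]^{d_c}$, and the conditional distributions are $s$-Hölder in total variation, with $0<s\le1$. A rule whose end laws are exact on this class must pair independently. For data in $[0,1]^{d_x}$ with $d_x\ge5$ and for small $b$, the least worst-case excess transport cost among rules whose end laws are within total variation $b$ has order $(1+Nb^{d_c/s})^{-2/d_x}$. A penalty-free block coupling attains this order, whereas no choice of weight makes A2A-FM optimal. For $s=1$, bringing both errors below a small $\varepsilon$ takes A2A-FM a batch size of order at least $\varepsilon^{-d_x/2-4d_c}$, while the optimal order is $\varepsilon^{-d_x/2-d_c}$.

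## 1 Introduction

Flow matching (FM) [2] trains a vector field on paths that join source samples to target samples. Minibatch optimal transport (OT) [3, 4] shortens these paths by re-pairing the samples within each batch. Without conditions, this is safe at every batch size, because a permutation leaves both end laws unchanged.

With conditions, the end laws must remain correct *given the conditions fed to the network*. Ikeda et al. [1] meet this requirement in the all-to-all task, where one model has to carry $P_{c_1}$ to $P_{c_2}$ for every pair of conditions and each condition may be observed only once. Their method, A2A-FM, adds a condition penalty of weight $\beta$ to the matching cost. They prove convergence to pairwise OT along suitable sequences $\beta,N\to\infty$. At finite $N$, they observe that a small $\beta$ distorts the terminals and a large $\beta$ loses optimality, and they name this as a possible limitation [1, Section 5.3].

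This paper asks how much of the limitation a better coupling could remove. We allow every rule that turns two i.i.d. batches into a random permutation, and we study the law of the training pair over fresh batches. The errors we bound therefore persist with unlimited data and training time.

Our contributions concern uniformly distributed conditions and conditionals that are $s$-Hölder in total variation.

- We prove an inequality that limits the dependence which a rule with small terminal bias $b$ can create, on average over small perturbations of the data law. It identifies $Nb^{d_c/s}$ as an effective batch size, and it involves neither the cost nor the data dimension. In particular, zero bias forces independent pairing.
- For $d_x\ge5$ and small $b$, we determine the least worst-case excess quadratic cost up to constants, at every $N$, and give a coupling that attains it.
- In the same setting, when the tolerated excess cost is at most the tolerated bias, we show that A2A-FM needs polynomially larger batches than this coupling, for every $\beta$.

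## 2 Preliminaries

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal C=[0,1]^{d_c}$, and let $\lambda$ be the uniform law on $\mathcal C$. A data law has the form $P(dx,dc)=P_c(dx)\lambda(dc)$. We write $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, and $\mathcal L(\cdot)$ for the law of a random variable. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $d_x$, $d_c$ and $s$.

### 2.1 Coupling rules

Draw independent batches $\{(x_1^{(i)},c_1^{(i)})\}_{i=1}^N$ and $\{(x_2^{(j)},c_2^{(j)})\}_{j=1}^N$, each i.i.d. from $P$. A *rule* $R$ is any Markov kernel from the two batches to permutations $\pi\in\mathfrak S_N$. By Birkhoff's theorem, this covers every doubly stochastic matrix computed from the batches, including entropic plans and plans with data-dependent weights.

Let $I$ be an independent uniform index and $J=\pi(I)$. The *training pair* is
$$(X_1,C_1,X_2,C_2)=(x_1^{(I)},c_1^{(I)},x_2^{(J)},c_2^{(J)}),$$
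and $\Pi_P$ denotes its law. Both $(X_1,C_1)$ and $(X_2,C_2)$ have law $P$. The vector field is trained on the loss
$$\mathbb E\,\big\|v\big((1-t)X_1+tX_2,\,t\mid C_1,C_2\big)-(X_2-X_1)\big\|^2 .$$
When the ODE of the exact minimizer is well posed, it carries $\mathcal L(X_1\mid C_1,C_2)$ to $\mathcal L(X_2\mid C_1,C_2)$.

### 2.2 The A2A-FM coupling

Put $z^{(i)}=(c_1^{(i)},c_2^{(i)})$. For $\beta\ge0$, the rule $R_\beta$ of [1] returns a minimizer of
$$\frac1N\sum_{i=1}^N\Big(\|x_1^{(i)}-x_2^{(\pi(i))}\|^2+\beta\|z^{(i)}-z^{(\pi(i))}\|^2\Big).\tag{1}$$
Ties may be broken in any measurable way.

## 3 Purpose and Method

**The two errors:** In the limit established in [1], the two conditions are independent and each end has the conditional law of its own condition. We measure departure from this by the *terminal bias*
$$\mathrm{bias}(R,P)=\max\big\{\mathrm{TV}(\mathcal L(X_1,C_1,C_2),P\otimes\lambda),\ \mathrm{TV}(\mathcal L(X_2,C_2,C_1),P\otimes\lambda)\big\}.$$
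We measure departure from pairwise optimality by the *excess cost*
$$\mathrm{exc}(R,P)=\mathbb E\|X_1-X_2\|^2-\iint W_2^2(P_{c_1},P_{c_2})\,\lambda(dc_1)\lambda(dc_2).$$

**The class of data:** Fix $s\in(0,1]$. Let $\mathcal H_s(L)$ consist of the data laws with
$$\mathrm{TV}(P_c,P_{c'})\le L\|c-c'\|_\infty^s\qquad\text{for all }c,c'\in\mathcal C.$$
Write $\mathrm{bias}(R)$ and $\mathrm{exc}(R)$ for the suprema over $P\in\mathcal H_s(1)$. Our aim is to determine
$$\mathcal E(N,b)=\inf\{\mathrm{exc}(R):\ R\text{ has batch size }N,\ \mathrm{bias}(R)\le b\}.$$

### 3.1 The block coupling

**Algorithm 1** (block coupling of width $h$, where $1/h\in\mathbb N$).

1. Partition $\mathcal C$ into cubes of side $h$. Let $N_A$ count the points of the first batch with condition in the cube $A$, and $N'_B$ those of the second batch with condition in $B$.
2. For each pair of occupied cubes $(A,B)$, compute a quadratic-cost optimal plan $\gamma_{AB}$ between the empirical laws of their observations, using the observations only.
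3. For $c_1^{(i)}\in A$ and $c_2^{(j)}\in B$, set $G_{ij}=N_AN'_B\,\gamma_{AB}(i,j)/N$.
4. Draw $(I,J)=(i,j)$ with probability $G_{ij}/N$, and train with the original conditions.

Each row of $G$ sums to $\sum_BN'_B/N=1$, and likewise each column, so this is a rule. The small problems together use $N^2$ distances, the same number as (1). The penalty in (1) lets a source choose only among indices that are close in all $2d_c$ coordinates of $z$. In Algorithm 1, every source takes part in a matching with every occupied target cube.

### 3.2 Intuition behind the lower bound

A neighbourhood of width $h$ in $\mathcal C$ contains about $n=Nh^{d_c}$ batch points. The Hölder condition lets us change the conditionals there by mass $a\approx h^s$. We spread this mass over about $n$ random atoms. A point drawn from an atom is rarely repeated in the batches, so the rule cannot tell it from an ordinary point.

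Suppose that the rule usually gives a target $y$ a source from a set $E_y$ of measure $p$. The sources attached to these conditions then acquire a surplus of about $a$ on the sets that belong to the atoms. To cancel the surplus, the rule must steer other sources away from those sets. It can do so only for the roughly $an$ atoms that it has seen, which removes about $anp$. If $np\ll1$, a bias of order $h^s$ remains.

### 3.3 Theoretical guarantees

All proofs are in Appendix A.

**Theorem 3.1 (Effective batch size).** Let $P\in\mathcal H_s(1/2)$, $1/h\in\mathbb N$, $n=Nh^{d_c}$ and $K=d_c2^{d_c+3}$. There is a random law $P^\theta\in\mathcal H_s(1)$, with $\sup_c\mathrm{TV}(P^\theta_c,P_c)\le h^s$, for which the following holds. Let $R$ be any rule with $\mathrm{bias}(R)\le b$. Let $\varphi:(\mathcal X\times\mathcal C)^2\to[0,1]$ be measurable, with $\int\varphi(x_1,c_1,y,c_2)P_{c_2}(dy)\le p$ for all $(x_1,c_1,c_2)$. Then
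$$\mathbb E_\theta\int\varphi\,d\Pi_{P^\theta}\ \le\ \int\varphi\,d(P\otimes P)+K\Big(np+h^s+\frac b{h^s}\Big).\tag{2}$$

For comparison, one of $n$ independent candidates lies in a given set of measure $p$ with probability at most $np$. When $b$ is small and $h^s$ is a large multiple of $b$, the last two terms of (2) are small. The rule then does no better, up to constants and these terms, than a choice among about $1+Nb^{d_c/s}$ candidates.

**Corollary 3.2.** If $\mathrm{bias}(R)=0$, then $\Pi_P=P\otimes P$ for every $P\in\mathcal H_s(1)$.

**Theorem 3.3 (Optimal trade-off).** Let $d_x\ge5$. There is $b_0=b_0(d_x,d_c,s)>0$ such that, for all $N\ge1$ and $0<b\le b_0$,
$$\mathcal E(N,b)\asymp\big(1+Nb^{d_c/s}\big)^{-2/d_x}.$$
Algorithm 1 with $b/2\le h^s\le b$ attains this order.

For small $b$ and $\varepsilon$, the least batch size that permits bias $b$ and excess cost $\varepsilon$ is therefore
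$$N^*(b,\varepsilon)\asymp\varepsilon^{-d_x/2}\,b^{-d_c/s}.\tag{3}$$

**Theorem 3.4 (A2A-FM with any weight).** Let $d_x\ge5$. There is $b_1=b_1(d_x,d_c,s)>0$ such that the following holds for $0<\varepsilon\le b\le b_1$. If some $\beta\ge0$ gives $\mathrm{bias}(R_\beta)\le b$ and $\mathrm{exc}(R_\beta)\le\varepsilon$, then
$$N\gtrsim\varepsilon^{-d_x/2}\,b^{-d_c/s}\cdot\big(\varepsilon\,b^{1+1/s}\big)^{-d_c}.$$

For $s=1$ and $b=\varepsilon$, the exponent of $1/\varepsilon$ is $d_x/2+4d_c$, against $d_x/2+d_c$ in (3).

## 4 Related Works

Penalizing condition mismatch goes back to Carlier et al. [6] and was brought to FM in [7, 8]. Baptista et al. [9] quantify its error for Gaussian laws. For (1), Ikeda et al. [1] show under nondegeneracy assumptions that convergence requires $\beta=O(N^{1/d_c})$. These results concern one family of costs and do not constrain other rules.

The closest work is that of Cheng and Schwing [10]. They show that ordinary minibatch OT skews the source law given the condition. They also observe that their hard constraint reduces to independent pairing for continuous conditions, and they discuss the reduced effective OT batch size, a term we borrow. Corollary 3.2 shows that the degeneration is common to all exact rules, and Theorem 3.1 quantifies it for approximate ones. Petrović et al. [11] describe the degradation caused by the penalized coupling as unknown, and find that skew can help under classifier-free guidance, which we do not consider. Without conditions, Boïté et al. [5] study the expected minibatch plan, whose marginals are exact. Kim et al. [12] bound the source mismatch of a particular quantile coupling.

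Binning the conditioning variable is an established tool in adapted and conditional OT [13, 14]. Algorithm 1 arranges it as a doubly stochastic all-to-all coupling that keeps the continuous conditions.

Corollary 3.2 is analogous to the nonexistence of unbiased density estimators [15], and Theorem 3.3 to universal bias–variance bounds [16]. Comparing a statistic with a resampled copy, as we do for (2), is an idea familiar from tracing arguments in privacy [17]. We know of no earlier lower bound relating conditional terminal bias to transport cost over all minibatch rules.

## 5 Discussion

**Weaker notions of bias:** The lower bound of Theorem 3.3 does not rest on arbitrarily fine spatial detail. It holds when the bias is tested only at the source end, against functions that vary in $x$ at a scale comparable to $\sqrt{\mathcal E(N,b)}$, and only for conditionals with densities (Remark A.2).

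**Generated samples:** Our lower bounds concern the end laws of the training paths. For an exact, well-posed flow, the mean total variation error of the transferred samples is at most twice the terminal bias, by the triangle inequality. We do not prove a converse for all-to-all transfer, where errors at the two ends might cancel.

In conditional generation they cannot cancel. There the first batch is noise from a fixed law $\mu$, and the target end is exact. The proof of (2) applies with $\mu\otimes P$ in place of $P\otimes P$ and with $\mathrm{TV}(\mathcal L(X_1,C_2),\mu\otimes\lambda)$ as the bias. The only change is that no source is drawn from the atoms. Whenever the exact flow is injective, this bias equals the mean total variation error of the generated samples.

**Scope:** The lower bounds carry over to every larger class of data. The upper bound needs continuity in total variation, so it does not cover mutually singular conditionals such as those in the polar example of [1]. Rules that keep information between batches, discard points or change their conditions are outside our model. We do not determine $\mathcal E(N,b)$ for $d_x\le4$, and we do not claim that Theorem 3.4 is tight.

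## 6 Conclusion

For continuous conditions and conditionals that are Hölder in total variation, the trade-off observed for A2A-FM affects every coupling of two minibatches. When $d_x\ge5$, a small terminal tolerance $b$ multiplies the necessary batch size by a factor of order $b^{-d_c/s}$. The block coupling pays only this factor. The penalty (1) pays polynomially more when the cost tolerance is at most $b$.

## References

[1] K. Ikeda, M. Koyama, J. Zhang, K. Hayashi, K. Fukumizu. Pairwise optimal transports for training all-to-all flow-based condition transfer model. NeurIPS, 2025. arXiv:2504.03188.

[2] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[3] A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. TMLR, 2024.

[4] A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. ICML, 2023.

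[5] S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.

[6] G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. SIAM J. Math. Anal., 2010.

[7] J. Chemseddine, P. Hagemann, G. Steidl, C. Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. JMLR, 2025.

[8] G. Kerrigan, G. Migliorini, P. Smyth. Dynamic conditional optimal transport through simulation-free flows. NeurIPS, 2024.

[9] R. Baptista, A.-A. Pooladian, M. Brennan, Y. Marzouk, J. Niles-Weed. Conditional simulation via entropic optimal transport: toward non-parametric estimation of conditional Brenier maps. arXiv:2411.07154, 2024.

[10] H. K. Cheng, A. Schwing. The curse of conditions: analyzing and improving optimal transport for conditional flow-based generation. ICCV, 2025. arXiv:2503.10636.

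[11] K. Petrović et al. Global transport couplings for classifier-free guided flows. arXiv:2610.07555, 2026.

[12] J.-Y. Kim, S.-Y. Cho, H.-G. Kim. One-sided quantile coupling for flow matching. arXiv:2608.00978, 2026.

[13] J. Backhoff, D. Bartl, M. Beiglböck, J. Wiesel. Estimating processes in adapted Wasserstein distance. Ann. Appl. Probab., 2022.

[14] S. Lin, Z. Gao, J. Blanchet, P. Glynn. Causal partial identification via conditional optimal transport. AISTATS, 2026. arXiv:2506.00257.

[15] M. Rosenblatt. Remarks on some nonparametric estimates of a density function. Ann. Math. Statist., 1956.

[16] A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. Ann. Statist., 2023.

[17] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[18] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. NeurIPS, 2020.

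[19] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. Probab. Theory Related Fields, 2019.

[20] M. Goldman, D. Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. Probab. Math. Phys., 2021.

[21] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli, 2019.

## A Theories

### A.1 Notations and cited results

- We abbreviate $d=d_x$ and $k=d_c$.
- $\hat\mu_l$ is the empirical law of $l$ i.i.d. draws from $\mu$.
- For $\rho\ge0$, a *$\rho$-test* is a measurable function $f(x_1,c_1,c_2)\in[0,1]$ that is $1/\rho$-Lipschitz in $x_1$. There is no Lipschitz requirement when $\rho=0$.
- $\mathrm{bias}_\rho(R)$ is the supremum of $|\mathbb Ef(X_1,C_1,C_2)-\int f\,d(P\otimes\lambda)|$ over $\rho$-tests $f$ and $P\in\mathcal H_s(1)$. Thus $\mathrm{bias}_\rho(R)\le\mathrm{bias}(R)$.

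We use the joint convexity of $W_2^2$ and two published estimates.

**(F1)** [18, Theorem 2] If $d\ge5$, then for all laws $\mu,\nu$ on $[0,1]^d$ and independent samples,
$$\mathbb EW_2^2(\hat\mu_l,\hat\nu_{l'})-W_2^2(\mu,\nu)\lesssim\min(l,l')^{-2/d}.$$
The cited theorem treats $l=l'$. The general case follows by convexity, since an empirical law is the average of the empirical laws of its subsamples of a fixed size.

**(F2)** [19, 20] If $\nu$ is uniform on $[0,1]^{2k}$, then $\mathbb EW_2^2(\hat\nu_l,\nu)\lesssim l^{-1/k}\log(2l)$.

### A.2 The effective batch size

The case $\rho=0$ of the next statement implies Theorem 3.1.

**Theorem A.1.** Let $\rho\ge0$. In the setting of Theorem 3.1, suppose that $\varphi$ is $1/\rho$-Lipschitz in $x_1$. Then (2) holds under the weaker assumption $\mathrm{bias}_\rho(R)\le b$.

*Proof.* **Step 1: the random law.** For nodes $v\in(h\mathbb Z)^k\cap\mathcal C$, let
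$$\psi_v(c)=\prod_{l=1}^k\big(1-|c_{[l]}-v_{[l]}|/h\big)_+,\qquad V(c)=\{v:\psi_v(c)>0\},$$
where $c_{[l]}$ is the $l$th coordinate. Then $\sum_v\psi_v=1$, $|V(c)|\le2^k$ and $\int\psi_v\,d\lambda\le h^k$. Also $\|v-c\|_\infty\le h$ for $v\in V(c)$. The probability vector $(\psi_v(c))_v$ is a product of $k$ vectors, each $1/h$-Lipschitz in total variation, so
$$\tfrac12\sum_v|\psi_v(c)-\psi_v(c')|\le\min\{1,k\|c-c'\|_\infty/h\}\le k\big(\|c-c'\|_\infty/h\big)^s.$$

Put $a=h^s/(2k)$ and $M=\lceil n\rceil$. Let $\theta=(w_{v,m})$ consist of independent points $w_{v,m}\sim P_v$, for $1\le m\le M$. Define
$$\xi_v=\frac1M\sum_m\delta_{w_{v,m}},\qquad P_c^\theta=(1-a)P_c+a\sum_v\psi_v(c)\,\xi_v.\tag{4}$$
For every $\theta$ we have $P^\theta\in\mathcal H_s(1)$ and $\mathrm{TV}(P_c^\theta,P_c)\le a$.

**Step 2: marks and resampling.** Independently of $\theta$ and of each other, give each of the $2N$ batch points four *marks*:

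- a condition $c\sim\lambda$;
- a node $v$, drawn with probabilities $\psi_v(c)$;
- an independent uniform index $m\in\{1,\dots,M\}$;
- an independent flag, equal to $1$ with probability $a$.

The observation is $w_{v,m}$ if the point is flagged, and a fresh draw from $P_c$ otherwise. Given $\theta$, the points are i.i.d. from $P^\theta$.

Since $\pi$ is a permutation, we may draw $J$ uniformly and independently of everything else, and set $I=\pi^{-1}(J)$. Write $Z=(X_1,C_1,C_2)$ and $Y=X_2$, and regard $\varphi$ as a function of $(Z,Y)$. Let $v^*$, $m^*$ and $F$ be the node, index and flag of the target $J$.

Let $U$ be the set of pairs $(v,m)$ carried by flagged points. Form $\theta'=(w'_{v,m})$ from $\theta$ by redrawing the entries in $U$ independently. Given the marks, the batches depend on $\theta$ only through the entries in $U$. Hence $\theta'$ has the law of $\theta$, and it is independent of the $\sigma$-field $\mathcal F$ generated by the marks, the batches, $J$ and $\pi$.

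**Step 3: the test function.** Let $r_{v,c}(y)\in[0,1]$ be a jointly measurable density of $P_v\wedge P_c$ with respect to $P_v$. For $v\in V(c)$,
$$\int(1-r_{v,c})\,dP_v=\mathrm{TV}(P_v,P_c)\le h^s/2.\tag{5}$$
For $z=(x_1,c_1,c_2)$, put
$$\varphi_v(z,y)=\varphi(z,y)\,r_{v,c_2}(y),\qquad q(z)=\int\varphi(z,y)P_{c_2}(dy).$$
Since $r_{v,c}P_v\le P_c$,
$$\int\varphi_v(z,y)P_v(dy)\le q(z)\le p.\tag{6}$$
Define
$$f_\theta(z)=\sum_{v\in V(c_2)}\max_m\varphi_v(z,w_{v,m}),\qquad\bar f=\mathbb E_\theta f_\theta,\qquad D=\mathbb E\big[f_\theta(Z)-f_{\theta'}(Z)\big].$$
The functions $2^{-k}f_\theta$, $2^{-k}\bar f$ and $q$ are $\rho$-tests.

**Step 4: upper bound on $D$.** By Step 2, $\mathbb Ef_{\theta'}(Z)=\mathbb E\bar f(Z)$. Apply the bias assumption twice, conditionally on $\theta$, to get
$$D\le2^{k+1}b+\mathbb E_\theta\int(f_\theta-\bar f)\,d(P^\theta\otimes\lambda).$$
Expand $P^\theta$ by (4). The part $(1-a)P$ contributes zero. The part $a\psi_u(c_1)\xi_u$, integrated against the $v$th term of $f_\theta-\bar f$, has mean zero if $u\ne v$, by independence. If $u=v$, it contributes at most $ah^k$ for each $c_2$ and each $v\in V(c_2)$. Therefore
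$$D\le2^{k+1}b+2^kah^k.\tag{7}$$

**Step 5: lower bound on $D$.** For $v\in V(C_2)$, let $t_v$ be the maximum of $\varphi_v(Z,w'_{v,m})$ over those $m$ with $(v,m)\notin U$. An empty maximum is $0$. The $v$th term of $f_{\theta'}(Z)$ is at most
$$t_v+\sum_{m:(v,m)\in U}\varphi_v(Z,w'_{v,m}).$$
The $v$th term of $f_\theta(Z)$ is at least $t_v$, because $\theta$ and $\theta'$ agree outside $U$. If $F=1$ and $v=v^*$, it is also at least $\varphi_{v^*}(Z,Y)$. Hence
$$f_\theta(Z)-f_{\theta'}(Z)\ge F\,\varphi_{v^*}(Z,Y)-F\,t_{v^*}-\sum_{(v,m)\in U,\ v\in V(C_2)}\varphi_v(Z,w'_{v,m}).$$
We estimate the three terms in turn.

- We have $\varphi_{v^*}(Z,Y)\ge\varphi(Z,Y)-(1-r_{v^*,C_2}(Y))$. Given $J$ and the marks, $Y\sim P_{v^*}$ on $\{F=1\}$. By (5), the first term has mean at least $\mathbb E[F\varphi(Z,Y)]-ah^s/2$.
- On $\{F=1\}$, at most $M-1\le n$ indices enter $t_{v^*}$. By (6) and the independence of $\theta'$ from $\mathcal F$, we get $\mathbb E[Ft_{v^*}]\le anp$.
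- Let $T$ count the flagged points, other than the target, whose node lies in $V(C_2)$. By (6), the sum has conditional mean at most $Fq(Z)+pT$ given $\mathcal F$. Moreover $\mathbb ET\le2N\cdot a\cdot2^kh^k=2^{k+1}an$.

With $g=\varphi(Z,Y)-q(Z)\in[-1,1]$, we obtain
$$D/a\ge\mathbb E[g\mid F=1]-h^s/2-(1+2^{k+1})np.\tag{8}$$

**Step 6: the flag is nearly invisible.** Condition on $J$ and on all marks except $F$. These variables are independent of $F$. The event that another flagged point carries $(v^*,m^*)$ has probability at most $2Nah^k/M\le2a$.

Outside this event, $Y$ is independent of all other observations, whose law does not depend on $F$. The law of $Y$ is $P_{v^*}$ if $F=1$ and $P_{C_2}$ if $F=0$. So the joint laws of the batches and $J$, given $F=1$ and given $F=0$, differ by at most $2a+h^s/2\le3h^s/2$ in total variation. The pair $(Z,Y)$ arises from the batches and $J$ through a fixed kernel. Thus
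$$\mathbb Eg\le\mathbb E[g\mid F=1]+3h^s.\tag{9}$$

Finally, $q$ is a $\rho$-test and $\mathrm{TV}(P^\theta,P)\le a$, so $\mathbb Eq(Z)\le\int\varphi\,d(P\otimes P)+a+b$. Combining this with (7)–(9) gives
$$\mathbb E\varphi(Z,Y)\le\int\varphi\,d(P\otimes P)+(1+2^{k+1})np+\big(a+\tfrac72h^s+2^kh^k\big)+b+\frac{2^{k+1}b}a .$$
Since $a=h^s/(2k)$ and $h^k\le h^s\le1$, this implies (2). ∎

*Proof of Corollary 3.2.* First let $P\in\mathcal H_s(1/2)$. Apply (2) with $\varphi=1_E$ and $p=1$, and note that $\mathrm{TV}(\Pi_{P^\theta},\Pi_P)\le2Nh^s$. Letting $h\to0$ with $N$ fixed gives $\Pi_P(E)\le(P\otimes P)(E)$ for every measurable $E$. The two laws are therefore equal.

For $P\in\mathcal H_s(1)$, let $P^t=tP+(1-t)P^0$, where the conditionals of $P^0$ do not depend on $c$. The quantity $\Pi_{P^t}(E)-(P^t\otimes P^t)(E)$ is a polynomial in $t$. It vanishes on $[0,1/2]$, and hence at $t=1$. ∎

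### A.3 The optimal trade-off

*Proof of Theorem 3.3.* **Lower bound.** Let $\mathrm{bias}(R)\le b$, and let every $P_c$ be uniform on $\mathcal X$. If $b_0$ is small, we can choose $1/h\in\mathbb N$ with $8Kb\le h^s\le16Kb$ and $Kh^s\le1/4$. Then $n\asymp Nb^{k/s}$. Define $\rho$ and $\varphi$ by
$$(2\rho)^d=\frac1{8K(1+n)},\qquad\varphi=\big(1-\|x_1-x_2\|/\rho\big)_+ .$$
We may take $p=(2\rho)^d$. Averaging over $\theta$ as well as the batches, Theorem A.1 gives
$$\mathbb E\varphi\le(1+Kn)p+\tfrac14+\tfrac18\le\tfrac12.$$
Hence $\mathbb E\|X_1-X_2\|\ge\rho/2$, and so $\mathbb E\|X_1-X_2\|^2\ge\rho^2/4$.

The part $(1-a)P_c$ of (4) is the same for all $c$. By convexity, (F1) and $M\ge(1+n)/2$,
$$\mathbb E_\theta W_2^2(P^\theta_{c_1},P^\theta_{c_2})\le a\max_{u,v}\mathbb EW_2^2(\xi_u,\xi_v)\lesssim aM^{-2/d}\lesssim b\rho^2 .$$
For small $b_0$, the left side is at most $\rho^2/8$. Therefore
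$$\mathrm{exc}(R)\ge\mathbb E_\theta\,\mathrm{exc}(R,P^\theta)\ge\rho^2/8\asymp(1+Nb^{k/s})^{-2/d}.$$

**Bias of Algorithm 1.** Let $P\in\mathcal H_s(1)$, and choose $1/h\in\mathbb N$ with $b/2\le h^s\le b$. Write $B(c)$ for the cube containing $c$, and $\bar P_B$ for the average of $P_c$ over $c\in B$.

For each $i$, the sum of $G_{ij}$ over the targets in $B$ equals $N'_B/N$, which depends only on the second batch. Hence $B(C_2)$ is uniform and independent of $(X_1,C_1)$. If $\tilde C$ is drawn uniformly from $B(C_2)$, then $(X_1,C_1,\tilde C)\sim P\otimes\lambda$.

Now condition on the first batch, the observations and cubes of the second batch, and $(I,J)$. The matrix $G$ uses conditions only through their cubes. So the conditional law of $C_2$ is the $P$-conditional law of $c$ given $x=X_2$ and $B(c)=B(C_2)$. The conditional law of $\tilde C$ is uniform on that cube. Since $(X_2,C_2)\sim P$, the mean total variation distance between these two conditional laws is
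$$\mathrm{TV}\big(P,\ \bar P_{B(c)}(dx)\lambda(dc)\big)=\int\mathrm{TV}(P_c,\bar P_{B(c)})\,\lambda(dc)\le h^s\le b.$$
This bounds the first term in $\mathrm{bias}(R,P)$. The second is symmetric.

**Cost of Algorithm 1.** Given the cube memberships, the observations in a cube $A$ are i.i.d. from $\bar P_A$. The pair $(A,B)$ is used with probability $N_AN'_B/N^2$, whose mean is $h^{2k}$. By (F1) and Jensen's inequality,
$$\mathbb E\|X_1-X_2\|^2-\sum_{A,B}h^{2k}W_2^2(\bar P_A,\bar P_B)\lesssim\frac1N\sum_A\mathbb EN_A^{1-2/d}\le\min\{1,(Nh^k)^{-2/d}\}.$$
By convexity, the sum on the left is at most $\iint W_2^2(P_{c_1},P_{c_2})\,d\lambda\,d\lambda$. This proves the upper bound. ∎

**Remark A.2.** The lower bound used only $\mathrm{bias}_\rho(R)\le b$, for the above $\rho\asymp(1+Nb^{k/s})^{-1/d}$. It also holds if both errors are assessed only on laws in $\mathcal H_s(1)$ whose conditionals have densities.

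To see this, let $\tilde R$ first replace each observation by a uniform point of its cell in a grid of diameter $\delta$, and then run $R$. This smoothing maps $\mathcal H_s(1)$ into the restricted class. So $\mathrm{bias}_\rho(\tilde R)\le b+2\delta/\rho$, and $\mathrm{exc}(\tilde R)$ exceeds the restricted excess cost of $R$ by at most $O(\delta)$. Apply the argument above to $\tilde R$, and let $\delta\to0$ with $h$ and $\rho$ fixed.

### A.4 The A2A-FM coupling

*Proof of Theorem 3.4.* **Step 1: small excess cost limits $\beta$.** Let every $P_c$ be uniform on $\mathcal X$. Define
$$\mathcal N(t)=t^{-d}\max(1,\beta/t^2)^k,\qquad0<t\le1.$$
Let $r$ solve $\mathcal N(r)=N$, or put $r=1$ if $\mathcal N(1)>N$. In both cases $\mathcal N(r)\ge N$.

We bound the minimum of (1) by a standard dyadic matching (see, e.g., [21]). A level-$j$ cell is the product of two dyadic cubes. The first lies in $\mathcal X$ and has side $2^{-j}$. The second lies in $\mathcal C^2$ and has the largest dyadic side not exceeding $\min(1,2^{-j}/\sqrt\beta)$, where $1/0=\infty$. These partitions are nested. Level $j$ has at most $4^k\mathcal N(2^{-j})$ cells, and a pair within one cell costs at most $(d+2k)4^{-j}$.

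Choose $j_0\ge0$ with $2^{-j_0-1}<r\le2^{-j_0}$. At levels $j_0,j_0-1,\dots,0$, match as many of the remaining sources $(x_1^{(i)},z^{(i)})$ and targets $(x_2^{(i)},z^{(i)})$ as possible within each cell. Level $0$ completes the matching, because its cells depend only on $z$ and both samples share the $z^{(i)}$.

In a cell of probability $q$, the number of sources minus the number of targets has mean zero and variance at most $2Nq$. For $1\le j\le j_0$, the Cauchy–Schwarz inequality bounds the mean fraction left unmatched after level $j$ by a constant times
$$\sqrt{\mathcal N(2^{-j})/N}\le(2^jr)^{d/2}.$$
Since $d>4$, the mean cost of the matching is at most a constant times
$$4^{-j_0}+\sum_{j=1}^{j_0}4^{-j}(2^jr)^{d/2}\lesssim r^2 .$$

Markov's inequality now gives a constant $K_1$ such that, under $R_\beta$, the event $\beta\|z^{(I)}-z^{(J)}\|^2>K_1r^2$ has probability at most $1/4$. Given the batches, each pair $(i,j)$ is selected with probability at most $1/N$. Counting the pairs with $i=j$ and those with $i\ne j$ separately, we find for $\eta>0$ that
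$$\mathbb P\big(\|X_1-X_2\|\le\eta r,\ \beta\|z^{(I)}-z^{(J)}\|^2\le K_1r^2\big)\lesssim(\eta r)^d\big(1+N\min(1,r^2/\beta)^k\big)\le2\eta^d .$$
For a small constant $\eta$, this probability is at most $1/4$. The pairwise optimal cost is zero here, so $\varepsilon\ge\eta^2r^2/2$. If $b_1$ is small, this forces $r<1$, and
$$N=\mathcal N(r)\gtrsim\varepsilon^{-d/2}\max(1,\beta/\varepsilon)^k.\tag{10}$$

**Step 2: small bias requires a large $\beta$.** Choose $1/h\in\mathbb N$ so that $a=h^s/8$ lies in $[8b,16b]$. Let $e=(1,0,\dots,0)$ and $\sigma(c)=\sin(2\pi c_{[1]}/h)$, and take
$$P_c=\big(\tfrac12-a\sigma(c)\big)\delta_0+\big(\tfrac12+a\sigma(c)\big)\delta_e .$$
This law lies in $\mathcal H_s(1)$, because $a\min(2,2\pi t/h)\le t^s$ for $t\ge0$.

Let $\tau=\operatorname{sgn}(\sigma(C_1)-\sigma(C_2))$ and $u(x)=1_{\{x=e\}}-\frac12$. Then $\|X_1-X_2\|^2\ge\tau u(X_1)-\tau u(X_2)$. Each of the two terms takes values in $[-\frac12,\frac12]$, so its mean is within $b$ of its value under exact terminals. Hence
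$$\mathbb E\|X_1-X_2\|^2\ge a\iint|\sigma(c_1)-\sigma(c_2)|\,d\lambda\,d\lambda-2b\ge\frac a2-2b\ge\frac a4.\tag{11}$$
Here we used $|t|\ge t^2/2$ on $[-2,2]$ and $\iint(\sigma(c_1)-\sigma(c_2))^2\,d\lambda\,d\lambda=1$.

The minimum of (1) is $W_2^2$ between the empirical laws of $(x_1^{(i)},\sqrt\beta z^{(i)})$ and $(x_2^{(i)},\sqrt\beta z^{(i)})$. We move each of these laws to
$$\tfrac12(\delta_0+\delta_e)\otimes\mathrm{Unif}\big(\sqrt\beta\,\mathcal C^2\big)$$
in three stages, described for the first law.

1. Given the $x_1^{(i)}$, the $z^{(i)}$ are independent with densities $1\pm2a\sigma(c_1)$. Apply the corresponding distribution function to the first coordinate of each $z^{(i)}$. This makes them i.i.d. uniform and moves each by at most $ah$. The cost is at most $\beta a^2h^2$.
2. Within each of the two classes $x=0$ and $x=e$, transport the resulting points to the uniform law. By (F2), a class of $l\ge1$ points has mean cost at most a constant times $\beta(l/N)l^{-1/k}\log(2l)\le\beta N^{-1/k}\log(2N)$.
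3. Equalize the masses of the two classes. The mean cost is at most $N^{-1/2}$.

The mean of the minimum of (1) is at least $\mathbb E\|X_1-X_2\|^2$. By (11) and the triangle inequality for $W_2$,
$$a\lesssim\beta a^2h^2+\beta N^{-1/k}\log(2N)+N^{-1/2}.\tag{12}$$

**Step 3: conclusion.** We may assume $N\le\varepsilon^{-d/2-2k-2k/s}$, since otherwise the claim follows from $b\ge\varepsilon$. By (10), the last two terms of (12) are then at most a constant times
$$\varepsilon^{1+d/(2k)}\log(1/\varepsilon)+\varepsilon^{d/4}.$$
This is $o(\varepsilon)$ as $\varepsilon\to0$, while $a\ge8\varepsilon$. For small $b_1$, these terms can be absorbed into the left side of (12). It follows that
$$\beta\gtrsim(ah^2)^{-1}\asymp b^{-1-2/s}.$$
Substituting into (10) gives $N\gtrsim\varepsilon^{-d/2-k}\,b^{-k-2k/s}$, which is the claim. ∎
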